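# Can Arbitrarily Small Weight Decay Destabilize Training Without Normalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

At the *Edge of Stability* (EoS), weight decay $\gamma$ has been modeled as a friction that damps sharpness oscillations at rate $\gamma/2$. We ask how far this holds for gradient descent itself. We study analytic losses near a nondegenerate interpolating point where a simple top Hessian eigenvalue equals $2/\eta$ and weight decay pushes it upward. As $\gamma\to0$, the true rate is $\kappa\gamma$, for an explicit coefficient $\kappa$ that can be any real number. If $\kappa>0$, all but an exponentially small fraction of nearby runs converge to a two-cycle with loss $O(\gamma)$. If $\kappa<0$, all but such a fraction suffer a loss spike whose height is bounded below *independently of $\gamma$*. Without weight decay, the same runs converge to zero loss. For two-layer linear CNNs trained on one sample, we prove a global version. There $\kappa<0$ on an explicit window of step sizes exactly when two consecutive nonzero singular values of the patch matrix have ratio above $3+2\sqrt2$. In that window, for every small $\gamma>0$ and almost every initialization, the loss exceeds a fixed constant infinitely often.

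## 1 Introduction

Weight decay began as a penalty on model complexity, and is now also regarded as a way of keeping training stable. Saether, Kolic, Poggio and Beneventano [1] gave this view a mechanism. They studied gradient descent (GD),

$$\theta_{t+1}=F(\theta_t):=(1-\eta\gamma)\theta_t-\eta\nabla L(\theta_t),$$

at the EoS [2], where the sharpness $S=\lambda_{\max}(\nabla^2L)$ oscillates around $2/\eta$. Adding weight decay to the self-stabilization equations of [3], they obtained a model in which

> *the sharpness oscillations decay like $e^{-\eta\gamma t/2}$.*

The rate does not depend on the network or the data. One might therefore hope to prove it for GD, perhaps with a worse constant. One might at least hope that the oscillations become small as $\gamma\to0$. We show that both statements fail, already for a linear network with four parameters.

We make three contributions.

- **A lower bound on the loss that survives $\gamma\to0$.** For one-sample quadratic models with a large enough spectral gap, and step sizes in an explicit window, $\limsup_tL(\theta_t)\ge c_*$ from almost every initialization. The constant $c_*>0$ is the same for all small $\gamma>0$ (Theorem 3.1). No normalization, momentum, noise or nonsmoothness is involved.
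- **The exact extent of damping near interpolation.** Near a nondegenerate EoS point of an analytic loss, the constant $1/2$ must be replaced by a coefficient $\kappa$. When $\kappa\ne0$, its sign separates convergence to a small cycle from spikes of fixed height (Theorem 4.1). The result has no time horizon, and its neighborhood does not shrink with $\gamma$.
- **The instability is robust.** The local conclusion holds on open sets of data with any number of samples, and for weakly nonlinear activations (Corollary 5.1).

## 2 Related Work

**Edge of Stability.** Damian, Nichani and Lee [3] derived the self-stabilization oscillator and its conserved energy, and compared it with GD over finite horizons. Our Lyapunov function is a corrected form of their energy. Central flows [4] average the oscillator out.

The closest work is by Berthier [5]. For a perturbed flat valley, he computes the slow drift of this energy and observes that cubic terms produce damping. The idea that terms of this order govern damping is his. His results are stated as formal expansions, for oscillations that vanish with the perturbation. We treat curved manifolds, prove all error bounds, and follow the oscillations up to a fixed amplitude. Regis and Chewi [6] also study damping, through a linearized model and experiments.

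**Period doubling.** The coefficient governing period doubling of GD is known; see Gan [7] and the work of Mulayoff and Stich cited there. It supplies two of the four terms of $\kappa$. MacDonald and Vidal [8] prove convergence to two-cycles near flat minima without weight decay. Persistent small oscillations in a rank-one classifier are studied in [9]. Our construction of nearly invariant manifolds follows Neishtadt's method for delayed bifurcations [10]; see Baesens [11] for maps.

**Weight decay and loss spikes.** For scale-invariant losses, weight decay drives GD to the EoS [12] and can destabilize it periodically [13]. Li, Zhou and Xu [14] attribute such spikes to the combination of weight decay and normalization, and do not see them in their unnormalized controls. We prove that normalization is unnecessary. Our examples use the conflict between small norm and small sharpness studied in [15].

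## 3 Weight Decay Provably Destabilizes Linear CNNs

Consider a homogeneous quadratic model trained on one sample:

$$f(\theta)=\tfrac12\theta^\top A\theta,\qquad L(\theta)=\tfrac12\big(f(\theta)-Y\big)^2,\qquad A=A^\top,\quad Y>0.$$

A two-layer linear CNN has this form. Its output is $\sum_jv_j^\top Xw_j$, where $w_j$ are the filters, $v_j$ the readout weights, and $X$ the matrix of patches of the input. The positive eigenvalues of $A$ are the nonzero singular values of $X$.

**Theorem 3.1 (Instability from Almost Every Initialization).** *Let $\sigma_-<\sigma_+$ be consecutive distinct positive eigenvalues of $A$ with $\sigma_-<1/(\eta Y)<\sigma_+$. Put $\Sigma=\sigma_-+\sigma_+$, $\Pi=\sigma_-\sigma_+$ and*

$$\kappa=4+\frac{4(\Sigma-\Pi\eta Y)(\Sigma-2\Pi\eta Y)}{\Pi}.\tag{1}$$

*Suppose $\kappa\neq0$. For $\gamma=0$, GD converges to zero loss from a nonempty open set. There are $c_*,\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0)$:*

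1. *If $\kappa<0$, then $\limsup_tL(\theta_t)\ge c_*$ for Lebesgue-almost every $\theta_0$.*
2. *If $\kappa>0$, almost every run with $\limsup_tL(\theta_t)<c_*$ converges to a two-cycle with loss $O(\gamma)$, and these runs have positive measure.*

*Moreover, $\kappa<0$ if and only if*

$$\frac{\sigma_+}{\sigma_-}>3+2\sqrt2\qquad\text{and}\qquad|4\Pi\eta Y-3\Sigma|<\sqrt{\Sigma^2-8\Pi}.$$

*This window of step sizes lies inside the range $\sigma_-<1/(\eta Y)<\sigma_+$.*

The proof is in Appendix B.

**A four-parameter example.** Take the two-pixel image $(5,4)$, the label $1$, and one circular filter of length two. The singular values are $1$ and $9$. At $\eta=5/6$ we get $\kappa=-14/9$. Without weight decay, an open set of runs fits the sample exactly. With any sufficiently small positive weight decay, almost no run keeps its loss below a fixed constant.

**Every rate occurs.** As $\eta Y\downarrow1/\sigma_+$, formula (1) tends to $4\sigma_+/\sigma_-$. For a large gap, its minimum over the step size is $4-\Sigma^2/(2\Pi)$. Hence $\kappa$ takes every real value.

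## 4 The Mechanism Is the Sign of the Friction

### 4.1 The Damping Coefficient

We now consider a general loss. Fix $\eta$ and a point $\theta^*$.

**Assumption 1.** Near $\theta^*$, the loss is analytic and nonnegative. The set $M=\{L=0\}$ is an analytic manifold through $\theta^*$, and $\ker\nabla^2L(m)=T_mM$ for $m\in M$.

This holds for the square loss of an analytic network at any interpolating point with a nonsingular empirical neural tangent kernel. We write $\nabla_M$ for the gradient along $M$.

**Assumption 2.** The top eigenvalue of $H=\nabla^2L(\theta^*)$ is simple and equals $2/\eta$. Also, $\beta=\|\nabla_MS(\theta^*)\|^2>0$.

Let $u$ be a top unit eigenvector, and let $\nu=\nabla_MS(\theta^*)/\sqrt\beta$.

**Assumption 3.** For some $\mu>0$, the function $\frac12\|\theta\|^2+\mu S(\theta)$ on $M$ has a critical point at $\theta^*$. Its Hessian $Q$ there is positive definite on the tangent vectors orthogonal to $\nu$.

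Thus $\theta^*$ is a nondegenerate local minimizer of the norm among interpolators with $S\le2/\eta$, and the sharpness constraint binds. With $H^+$ the pseudoinverse and all derivatives taken at $\theta^*$, define

$$\boxed{\ \kappa=\tfrac12Q(\nu,\nu)+\mu\Big(\langle\nabla S,H^+\nabla S\rangle-\tfrac13\nabla^4L(u,u,u,u)-\eta\beta\Big).\ }\tag{2}$$

In the notation of [1], the sharpening force is $\alpha-\gamma c_y$, with $\alpha=-\langle\nabla L,\nabla S\rangle$ and $c_y=\langle\theta^*,\nabla S\rangle$. Here $\alpha=0$, and the tangential part of $c_y$ is $-\mu\beta$. So the global alignment term of [1] is what holds GD at the edge. Their oscillator has damping rate $\gamma/2$ whatever the size of this force.

If $M$ is flat and $S$ is affine on it, then $Q(\nu,\nu)=1$, and the first term of (2) is their $1/2$. The remaining terms come from the normal component of $\nabla S$, the fourth derivative of the loss, and the discreteness of the steps. They enter in proportion to the squared amplitude of the oscillation. That is itself of order $\gamma$, so they are not negligible as $\gamma\to0$.

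### 4.2 Small Cycles and Large Spikes

**Theorem 4.1 (Damping Dichotomy).** *Suppose Assumptions 1–3 hold and $\kappa\ne0$. There is $c_*>0$ such that every sufficiently small ball $U$ centered at $\theta^*$ has the following properties. For $\gamma=0$, every run from $U$ converges to a point of zero loss. There are $\gamma_0,c,C>0$ such that, for $0<\gamma<\gamma_0$:*

1. *GD has a two-cycle within $O(\sqrt\gamma)$ of $\theta^*$, with loss $(2\mu/\eta+o(1))\gamma$. The derivative of $F^2$ there has a pair of nonreal eigenvalues of modulus $1-2\kappa\eta\gamma+O(\gamma^{3/2})$. Every run that stays in $U$ converges to this cycle.*
2. *If $\kappa>0$, the run converges to the cycle for all $\theta_0\in U$ outside a set of measure at most $e^{-c/\gamma}$.*
3. *If $\kappa<0$, almost every run from $U$ leaves $U$. For all $\theta_0\in U$ outside a set of measure at most $e^{-c/\gamma}$, there is a time $T\ge c/\gamma$ with*

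$$\frac1T\sum_{t<T}L(\theta_t)\le C\gamma\qquad\text{and}\qquad\max_{t<T}L(\theta_t)\ge c_*.$$

The height $c_*$ depends on neither $\gamma$ nor $U$. Starting closer to zero loss does not remove the spike, and neither does using less weight decay.

The proof is in Appendix A. Linearization alone would only exclude convergence to the cycle. Between spikes of fixed height, the oscillation becomes exponentially small in $1/\gamma$, so errors polynomial in $\gamma$ are too large. We first remove the forcing of the oscillation to exponential accuracy. We then construct one Lyapunov function that is strictly monotone near the cycle, during the quiet phases, and during the spikes.

## 5 How Far the Instability Extends

**Corollary 5.1.** *Let $\eta=5/6$, and let $L$ be half the sum of squared errors. Assumptions 1–3 hold with $\kappa<0$ at some point in each of the following settings:*

1. *the diagonal linear network $x\mapsto\sum_{j=1}^{n+1}v_jw_jx_j$, on a nonempty open set of data sets with $n$ samples, for any $n\ge1$;*
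2. *the four-parameter CNN of Section 3 with activation $\tanh(\iota z)/\iota$, for all small $\iota>0$.*

*Proof.* Assumptions 1–3, with a full-rank network Jacobian, make the Lagrange system for $\theta^*$ nonsingular. By the implicit function theorem, the assumptions persist in analytic families of networks and data, and $\kappa$ is continuous. For the four-parameter CNN, $A$ has the simple eigenvalues $\pm1,\pm9$, so Appendix B.1 verifies the assumptions. This proves the second claim.

For the first, take the sample $e_1+9e_2$ with label $1$, and the samples $e_3,\dots,e_{n+1}$ with label $1/4$. The loss splits into blocks. The first is the quadratic model with eigenvalues $\pm1,\pm9$. Each other block has the nondegenerate minimum-norm interpolator $v_j=w_j=1/2$, of sharpness $1/2<2/\eta$. These blocks do not affect (2), so $\kappa=-14/9$. Now perturb the data. ∎

## 6 Implications

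- **There is no universal damping rate.** The rate $\gamma/2$ is correct for the differential equation in [1]. For GD on smooth networks, it cannot be replaced by any universal multiple of $\gamma$, as either an upper or a lower bound.
- **Less weight decay can merely postpone a spike.** In the unstable case of Theorem 4.1, the growth takes at least order $1/\gamma$ steps, and the average loss over that period is $O(\gamma)$. Short runs and smoothed curves can therefore miss it.
- **Convolution need not favor damping.** A fully connected two-layer linear network on one sample has only one distinct positive eigenvalue, and hence no window as in Theorem 3.1. Weight sharing creates the spectral gap behind the instability.

## 7 Limitations

**Setting.** We treat full-batch GD, analytic losses, small $\gamma$ and one eigenvalue at the edge. Assumption 3 excludes continuous norm-preserving symmetries that move $\theta^*$, unless they are first factored out as in Appendix B. Our results do not contradict the CIFAR-10 experiments of [1], and we do not determine the typical sign of $\kappa$ in large networks.

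**Large amplitudes.** The constants $c_*$ and $\gamma_0$ are not explicit. Theorem 3.1 does not decide whether the unstable runs remain bounded. The case $\kappa=0$ is left open.

## 8 Conclusion

Near a nondegenerate interpolating point at the EoS, small weight decay damps oscillations when $\kappa>0$ and amplifies them when $\kappa<0$. In the second case, the amplification continues to a loss level that does not depend on $\gamma$. A general theorem that weight decay stabilizes training must therefore restrict the network, the data or the step size, even for linear CNNs.

## Appendix A. Derivation of the Damping Dichotomy

### A.1 Setup and Coordinates

Put $\varepsilon=\eta\gamma$. Primes denote one step of GD. Implied constants never depend on $\varepsilon$.

Near $\theta^*$, write

$$\theta=m+x\,u(m)+\sum_iw_ie_i(m),\qquad m\in M,$$

where $u(m)$ is the top eigenvector and the $e_i(m)$ complete it to an analytic orthonormal frame of the normal space. Put $\xi=(x,w)$.

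On $M$, let $\lambda=\eta S-1$ and $g=-\nabla_M\frac12\|\theta\|^2$. Use coordinates $v=(y,z)$ vanishing at $\theta^*$. Here $y=\log\lambda$, the coordinate $z$ is constant along the integral curves of $\nabla_MS$, and $dz(\theta^*)$ is the orthogonal projection onto $\nu^\perp$. Either $w$ or $z$ may be absent.

The Hessian at $m$ preserves the normal space. Hence GD is holomorphic in $(\xi,v,\varepsilon)$ near zero, with

$$\begin{aligned}x'&=-\lambda(v)x+O(|\xi|^2+\varepsilon),\\ w'&=B(v)w+O(|\xi|^2+\varepsilon),\\ v'&=v+\varepsilon g(v)+O(|\xi|^2+\varepsilon|\xi|+\varepsilon^2).\end{aligned}\tag{3}$$

We have $\lambda(0)=1$ and $\|B(0)\|<1$. By the eigenvalue derivative formula $\nabla^3L(u,u,\cdot)=\nabla S$, the coefficient of $x^2$ in $v'$ at $\varepsilon=0$ is $-\frac\eta2\nabla_MS$.

Give $x$ weight one, and give $\varepsilon$ and each $w_i$ weight two. We write $O_k$ for a finite sum of monomials of weight at least $k$, each multiplied by a holomorphic function bounded uniformly in $\varepsilon$ on a fixed neighborhood.

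### A.2 Reduction to a Normal Form

**Lemma A.1.** *For each small $\varepsilon\ge0$ there are analytic coordinates, on a fixed neighborhood, in which GD is*

$$\begin{aligned}x'&=-x\exp\big(y+b(v)x^2+\varepsilon d(v)+O_3\big),& w'&=B(v)w+O_3,\\ y'&=y+a(v)(\varepsilon-x^2)+O_4,& z'&=z+\varepsilon G(v)+O_4,\end{aligned}\tag{4}$$

*up to an additive holomorphic error $O(e^{-c_0/\varepsilon})$, which is zero if $\varepsilon=0$. The function $d$ may depend on $\varepsilon$ but is uniformly bounded. With $a_0=a(0)$ and $b_0=b(0)$,*

$$a_0>0,\qquad a_0+b_0=-\kappa,\qquad G(0)=0,\qquad\partial_zG(0)\prec0.$$

*The coordinate changes are uniformly bi-Lipschitz, move the origin by $O(\varepsilon)$, and change $|\xi|+\varepsilon$ by a bounded factor.*

*Proof.* We twice straighten a nearly invariant graph. Split a map into a fiber component $\mathcal F$ and a base component $\mathcal B$. The defect of the graph of $h$ is

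$$e[h]=\mathcal F(h,\cdot)-h\circ\mathcal B(h,\cdot).$$

Suppose that $h$ is 1-Lipschitz, and that the fiber derivatives of $\mathcal F$ and $\mathcal B$ are $A_0+O(\varrho)$ and $O(\varrho)$. Then, pointwise,

$$e[h+j]=e[h]+A_0j-j\circ\mathcal B(h+j,\cdot)+O(\varrho)|j|.\tag{5}$$

We iterate on complex balls with radii

$$s_0=\varrho,\qquad s_{k+1}=s_k-K\varepsilon-\frac{\varrho}{10(k+1)^2},$$

where $\varrho$ is small and $K$ is large. The radii exceed $\varrho/2$ for $k\le\varrho/(4K\varepsilon)$.

**Step 1: making $\xi=0$ invariant.** Take the fiber $\xi$, the base $v$, and $A_0=\operatorname{diag}(-1,B(0))$. Set $h_0=0$ and $h_{k+1}=h_k+j_k$, where $j_k=(I-A_0)^{-1}e[h_k]$. We claim that $|e[h_k]|\le C2^{-k}\varepsilon$ on $|v|<s_k$.

Suppose this holds through stage $k$. Then $h_{k+1}=O(\varepsilon)$. Cauchy's estimates bound the Lipschitz constant of $h_k$ by $C\sum_i2^{-i}(i+1)^2\varepsilon/\varrho\le1$. The base map moves points by $O(\varepsilon)$, so on $|v|<s_{k+1}$ they also give

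$$|j_k-j_k\circ\mathcal B|\le (C/K)\sup|j_k|.$$

By (5), the supremum of the defect is multiplied by at most $C(\varrho+1/K)\le1/2$. This proves the claim.

Stop at $k=\lfloor\varrho/(4K\varepsilon)\rfloor$, replace $\xi$ by $\xi-h_k(v)$, and set aside the exponentially small defect. The remaining map preserves $\xi=0$. The first two errors in (3) are now $O(|\xi|^2+\varepsilon|\xi|)$. For $\varepsilon=0$ this step is unnecessary.

**Step 2: making $x=0$ invariant.** Take the fiber $x$, the base $(w,v)$, $A_0=-1$, and a smaller $\varrho$. Use the balls $|w|+|v|<s_k$, and fix $\tau\in(\|B(0)\|,1)$. Set $\chi_0=0$ and $\chi_{k+1}=\chi_k+e[\chi_k]$. We claim that

$$|e[\chi_k]|\le C\varrho\tau^k|w|.$$

If this holds through stage $k$, then $|\chi_{k+1}|\le|w|$, and Cauchy's estimates show that $\chi_k$ is $O(\varrho)$-Lipschitz. On these graphs,

$$|w'|\le(\|B(0)\|+C\varrho)|w|,\qquad|v'-v|\le C\varrho|w|+C\varepsilon.$$

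So the base map sends the ball of radius $s_{k+1}$ into that of radius $s_k$. The first two terms on the right of (5) cancel, and the claim follows at stage $k+1$.

Stop as before, or pass to the limit if $\varepsilon=0$, and call the result $\chi$. It vanishes at $w=0$. Differentiating its defect there gives $\partial_w\chi(0,v)(\lambda I+B)=O(\varepsilon)$. Hence $\chi=O(|w|^2+\varepsilon|w|)$, which is $O_4$.

Replace $x$ by $x-\chi$ and set aside the defect. Now $x'$ is divisible by $x$, and

$$\begin{aligned}x'&=-x\exp(y+k_1x+k_2x^2+k_3\cdot w+\varepsilon d+O_3),\\ w'&=Bw+k_4x^2+O_3,\\ v'&=v+\varepsilon g-\tfrac\eta2x^2\nabla_MS+x(k_5\varepsilon+k_6x^2+k_7w)+O_4.\end{aligned}$$

The coefficients are bounded functions of $v$. Since $h=O(\varepsilon)$ and $\chi=O_4$, we can read $k_1,\dots,k_4$ from the original map at $\varepsilon=0$.

**Step 3: removing nonresonant terms.** Introduce the following new coordinates in order, each time using the current coefficients:

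$$w-x^2(\lambda^2I-B)^{-1}k_4,\qquad x\exp\frac{k_1x}{1+\lambda},\qquad x\exp\big(k_3\cdot(I-B)^{-1}w\big),$$

$$v+x\Big(\frac{k_5\varepsilon}{1+\lambda}+\frac{k_6x^2}{1+\lambda^3}+k_7(I+\lambda B)^{-1}w\Big).$$

They remove $k_4$, then $k_1$, then $k_3$, and finally $k_5,k_6,k_7$.

Let $\mu(v)=\langle g,\nabla_MS\rangle/\|\nabla_MS\|^2$, so that $\mu(0)=\mu$. Multiplying $x$ by $\sqrt{\eta/(2\mu(v))}$ gives (4), with $a=dy(g)$ and $G=dz(g)$. Assumption 3 gives $a_0=\eta\mu\beta$, $G(0)=0$ and $\partial_zG(0)=-Q|_{\nu^\perp}$.

**Step 4: computing $b_0$.** Set $v=0$ and $\varepsilon=0$. Let $P$ project onto the span of the $e_i$, and put $L_4=\nabla^4L(u,u,u,u)$. In the original coordinates,

$$\begin{aligned}x'&=-x-\tfrac\eta2\langle\nabla S,u\rangle x^2-\eta\langle\nabla S,w\rangle x-\tfrac\eta6L_4x^3+O_4,\\ w'&=(I-\eta H)w-\tfrac\eta2x^2P\nabla S+O_3.\end{aligned}$$

The motion of $m$ and of the frame affects only the remainders. Indeed, $m'-m=O(|\xi|^2)$, and the first variations of both $m$ and $u$ are orthogonal to $u$.

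The first substitution of Step 3 centers $w$ at $-\frac12x^2H^+P\nabla S$. Along this curve, $x'=-x+A_2x^2+A_3x^3+O(x^4)$, where

$$A_2=-\tfrac\eta2\langle\nabla S,u\rangle,\qquad A_3=\tfrac\eta2\langle\nabla S,H^+P\nabla S\rangle-\tfrac\eta6L_4.$$

After the second substitution, the coefficient of $x^2$ in the exponent is

$$-(A_3+A_2^2)=\tfrac\eta6L_4-\tfrac\eta2\langle\nabla S,H^+\nabla S\rangle,$$

because $H^+u=\frac\eta2u$. The next two substitutions leave it unchanged. The final rescaling multiplies it by $2\mu/\eta$ and, since $v$ moves, adds $\frac12\langle\nabla_M\mu,\nabla_MS\rangle$.

Differentiate the identity $\langle\mu(v)\nabla_MS-g,\nabla_MS\rangle=0$ along $\nabla_MS$ at $\theta^*$. This gives $\langle\nabla_M\mu,\nabla_MS\rangle=-Q(\nu,\nu)$. Comparing with (2), we obtain $a_0+b_0=-\kappa$. ∎

### A.3 The Two-Cycle

We work on $x>0$. The other side is treated by replacing $x$ with $-x$. Put $r=x^2$, and let $\Delta$ denote the change over *two* steps. Apart from exponentially small errors, (4) gives

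$$\begin{aligned}\Delta\log r&=4y+b_2(v)r+\varepsilon d_2(v)+O_3,& w''&=B(v)^2w+O_3,\\ \Delta y&=a(v)\big(2\varepsilon-(1+e^{2y})r\big)+O_4,& \Delta z&=2\varepsilon G(v)+O_4,\end{aligned}\tag{6}$$

where $b_2(0)=4b_0-2a_0$.

Substitute $x=\sqrt\varepsilon\,\hat x$ and $w=\varepsilon\hat w$. As $\varepsilon\to0$, the function $(\Delta\log r,\Delta y/\varepsilon,\Delta z/\varepsilon,\Delta w/\varepsilon)$ converges holomorphically to

$$\big(4y,\ a(v)(2-(1+e^{2y})\hat x^2),\ 2G(v),\ (B(v)^2-I)\hat w\big).$$

The limit has a nondegenerate zero at $\hat x=1$, $v=0$, $\hat w=0$. So $F^2$ has a locally unique fixed point, and (6) shows that it satisfies

$$\bar r=\varepsilon+O(\varepsilon^2),\qquad\bar v=O(\varepsilon),\qquad\bar w=O(\varepsilon^{3/2}).$$

By uniqueness, $F$ exchanges it with the corresponding point in $x<0$. Undoing the rescaling gives squared amplitude $(2\mu+o(1))\gamma$, and hence loss $(2\mu/\eta+o(1))\gamma$.

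Now measure $v$ and $w$ from $\bar v$ and $\bar w$, and put

$$p=r-\bar r,\qquad q=\log(r/\bar r).$$

For $k=3,4$, an $O_k$ term differs from its value at the fixed point by

$$O\Big(\varepsilon^{k/2}|v|+(r+\varepsilon+|w|)^{(k-2)/2}(|p|+|w|)\Big).\tag{7}$$

To see this, vary $v$, then $x$, then $w$, and use $|x-\bar x|=|p|/(x+\bar x)$. On $x\ge e^{-c_0/(4\varepsilon)}$, the errors omitted from (6) have derivatives $O(e^{-c_0/(2\varepsilon)})$. They therefore satisfy (7) too, and we include them in the remainders.

Linearize at the fixed point, using $\hat q=\sqrt\varepsilon\,q$:

$$\Delta\hat q=4\sqrt\varepsilon\,y+(4b_0-2a_0)\varepsilon\hat q,\qquad\Delta y=-2a_0\sqrt\varepsilon\,\hat q-2a_0\varepsilon y,\qquad\Delta z=2\varepsilon\,\partial_vG(0)v.$$

By (7), the omitted entries in this block are $O(\varepsilon^{3/2})$. The couplings to and from the contracting variable $w$ are $O(\varepsilon)$, so eliminating $w$ contributes $O(\varepsilon^2)$ for eigenvalues near one. The coefficient matrix of $\sqrt\varepsilon$ has the simple eigenvalues $\pm i\sqrt{8a_0}$. First-order perturbation theory gives the multipliers

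$$1\pm i\sqrt{8a_0\varepsilon}+2(b_0-a_0)\varepsilon+O(\varepsilon^{3/2}).$$

Their modulus is $1-2\kappa\varepsilon+O(\varepsilon^{3/2})$.

### A.4 A Lyapunov Function at Fixed Amplitude

Define the potential, the size of the state, and the dissipation by

$$V=p-\bar rq,\qquad N=V+|v|^2+|w|^2,\qquad D=p^2+ry^2+\varepsilon|v|^2+\varepsilon pq+|w|^2.$$

We work on $N\le\delta^2$. Implied constants do not depend on $\delta$. Here $o(1)$ means uniformly small when first $\delta$ and then $\varepsilon$ are taken small.

Since $V=\bar r(e^q-1-q)$, considering $q<-1$, $|q|\le1$ and $q>1$ gives

$$r\lesssim V+\varepsilon,\qquad p^2+\varepsilon^2q^2\lesssim(V+\varepsilon)V.\tag{8}$$

Convexity gives $V\le pq$ and $\min(r,\bar r)|q|\le|p|$. It follows that

$$\varepsilon N\lesssim D\lesssim N,\qquad|py|+|y|^3+\varepsilon|qy|=o(N).\tag{9}$$

Also $\varepsilon|q|\lesssim\delta^2$. For small $\delta$, the whole region therefore lies in $x\ge e^{-c_0/(4\varepsilon)}$, where (7) applies.

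**Lemma A.2.** *On $N\le\delta^2$ there are functions $W$ and $W_+$ such that*

$$|W|\lesssim N,\qquad\Delta W\le-cD,\qquad W_+\asymp N,\qquad\Delta W_+\le Cp^2.$$

*If $\kappa>0$, then also $W\asymp N$. The comparisons with $N$ remain valid on the image of this region under $F^2$.*

*Proof.* Subtract the fixed-point equations from (6), and use (7):

$$\begin{aligned}\Delta q&=4y+(4b_0-2a_0)p+o(\sqrt D),\\ \Delta y&=-2a(v)p-2a_0ry+o(r|y|)+O(D+\varepsilon\sqrt D),\\ \Delta z&=2\varepsilon\,\partial_vG(0)v+o(\varepsilon|v|)+O(D+\varepsilon\sqrt D),\\ w''&=B(0)^2w+o(\sqrt D).\end{aligned}\tag{10}$$

Since $\sqrt r|y|$ and $\sqrt\varepsilon|v|$ are at most $\sqrt D$, we obtain

$$\Delta p=4ry+o(\sqrt{rD}),\qquad\Delta y=-2a_0p+o(\sqrt D),\qquad\Delta z=o(\sqrt D),$$

$$y\Delta y=-2a(v)py-2a_0ry^2+o(D),\qquad|v||\Delta z|\lesssim D.$$

Let $\Phi(v)=\int_0^y2s/a(s,z)\,ds$. Then $\Phi\asymp y^2$ and $\partial_z\Phi=O(y^2)$, and the Hessian of $\Phi$ is $\operatorname{diag}(2/a_0,0)+o(1)$. Taylor expansion gives

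$$\begin{aligned}\Delta V&=p\Delta q+r(e^{\Delta q}-1-\Delta q)=4py+(4b_0-2a_0)p^2+8ry^2+o(D),\\ \Delta\Phi&=-4py-4ry^2+4a_0p^2+o(D).\end{aligned}$$

We use three correction terms:

$$\begin{aligned}\Delta(py)&=4ry^2-2a_0p^2+o(D),\\ \Delta(y^3)&=6a_0(\varepsilon y^2-ry^2)+o(D),\\ \Delta(\varepsilon qy)&=4\varepsilon y^2-2a_0\varepsilon pq+o(D).\end{aligned}\tag{11}$$

The first two follow directly from the estimates above. In the third, the errors in $\varepsilon q\Delta y$ are controlled by

$$\varepsilon r|qy|\lesssim(r+\varepsilon)|py|=o(D),\qquad\varepsilon|q|=o(1),\qquad\varepsilon^4q^2\lesssim\varepsilon D.$$

The corrected energy $E=V+\Phi-py$ now satisfies

$$\Delta E=4(a_0+b_0)p^2+o(D)=-4\kappa p^2+o(D).\tag{12}$$

The system (11) is triangular. So some fixed linear combination $J$ of $py$, $y^3$ and $\varepsilon qy$ satisfies

$$\Delta J=ry^2+\varepsilon y^2+\varepsilon pq-(a_0+1)p^2+o(D).$$

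Put $Z=|z|^2+|w|^2$. From (10), $\partial_zG(0)\prec0$ and $\|B(0)\|<1$, we get

$$\Delta Z\le-c(\varepsilon|z|^2+|w|^2)+C\varepsilon y^2+o(D).$$

For a small fixed $\omega>0$, it follows that

$$\Delta(\omega Z-J)\le-cD+Cp^2.\tag{13}$$

Take

$$W=K\operatorname{sign}(\kappa)E+\omega Z-J,\qquad W_+=E+\omega Z-J,$$

where $4K|\kappa|$ exceeds the constant $C$ in (13). The constants $K$ and $\omega$ are fixed before $\delta$. The increment bounds follow from (12) and (13). The comparisons with $N$ follow from (9). They also hold after two steps, because $N$ is still $o(1)$ there. ∎

Index the iterates of $F^2$ by $k$. If $N_k\le\delta^2$ for $s\le k<t$, Lemma A.2 gives

$$\sum_{k=s}^{t-1}D_k\lesssim N_s+N_t,\qquad N_t\lesssim N_s+\sum_{k=s}^{t-1}p_k^2.\tag{14}$$

In particular, a run that stays in $N\le\delta^2$ has $\sum_k\varepsilon N_k<\infty$, and so converges to the cycle.

### A.5 Proof of Theorem 4.1

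We use the following standard fact.

**Lemma A.3.** *Let $F$ be analytic on a connected open set, with $\det DF\not\equiv0$. Consider a periodic orbit having a multiplier of modulus greater than one. The points whose runs stay in the domain and converge to this orbit form a null set.*

*Proof.* Split the linearized return map into its expanding subspace and the complementary invariant subspace, with adapted norms. In a small closed ball, the cone of differences whose expanding component dominates is invariant and expanded. Each translate of the expanding subspace thus contains at most one point whose returns all stay in the ball. These points form a null set by Fubini's theorem. Preimages of null sets are null, because $F$ is a local diffeomorphism outside the null set $\{\det DF=0\}$. ∎

In our setting $\det((1-\varepsilon)I-\eta H)\ne0$ for all small $\varepsilon>0$, so the lemma applies. Fix a small $\delta$, and let the radius $\delta_0$ of $U$ be much smaller than $\delta^2$.

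**No weight decay.** For $\varepsilon=0$, put $\mathcal E=a_0x^2+|v|^2+|w|^2$. While $\mathcal E\le\delta^2$, the exact equations (4) give, for a large fixed $K$,

$$\mathcal E'\le(1+Cx^2)\mathcal E,\qquad y'+K|w'|^2\le y+K|w|^2-c(x^2+|w|^2).$$

In the first inequality, the terms $\pm2a_0x^2y$ cancel. The second inequality bounds $\sum(x^2+|w|^2)$ by $C\delta$. The first then gives $\mathcal E_t\le2\mathcal E_0$, so a run from $U$ never leaves $\mathcal E\le\delta^2$. Therefore $\xi\to0$ and the increments of $v$ are summable. The run converges to a point of $M$.

**Part 1.** Section A.3 constructed the cycle and computed its multipliers. Suppose a run stays in $U$. By (14), it suffices to show that $N\le\delta^2$ at every even time.

If this fails, then $V\ge\delta^2/2$ while $r\lesssim\delta_0^2$, with the convention $V=\infty$ at $x=0$. This forces $|x|\le e^{-\delta^2/(10\varepsilon)}$. In $U$ we have

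$$|x'|\le e^{C\delta_0}|x|+Ce^{-c_0/\varepsilon}.$$

So $x$ stays exponentially small for the next $\lfloor1/\varepsilon\rfloor$ steps. During these steps, (4) gives

$$|w'|\le\tau|w|+C\varepsilon^2,\qquad y'-y\ge\tfrac12a_0\varepsilon-C|w|^2$$

in the coordinates of Lemma A.1, with $\tau<1$. Thus $y$ increases by at least $a_0/3-C\delta_0^2$. This is impossible within $U$.

**The exceptional set.** Remove from $U$ the strip $|x|<e^{-\delta_0^2/\varepsilon}$. It has measure at most $e^{-c/\gamma}$. Every remaining point has $N_0\lesssim\delta_0^2$.

**Part 2.** If $\kappa>0$, then $W\asymp N$ is decreasing. The remaining runs stay in $N\le\delta^2$ and converge to the cycle.

**Part 3.** If $\kappa<0$, the cycle has an expanding multiplier. By Lemma A.3 and Part 1, almost every run leaves $U$. By Lemma A.3 and (14), almost every run starting outside the strip also leaves $N\le\delta^2$. Fix such a run.

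Let $t$ be the first index with $N_t>\delta^2$. Let $s$ be the first with $N_s>\zeta\delta^2$, where $\zeta$ is a small constant independent of $\delta$. By (9) and (14), $N$ grows by a bounded factor per index. Hence $N_s\lesssim\zeta\delta^2$ and $N_t\lesssim\delta^2$. For small $\zeta$, we have $s<t$, and (14) gives

$$\sum_{k=s}^{t-1}p_k^2\gtrsim\delta^2,\qquad\sum_{k=0}^{t-1}D_k\lesssim\delta^2.\tag{15}$$

For $s\le k\le t$, the two inequalities in (14) give

$$\zeta\delta^2<N_s\lesssim N_0+\sum_{j<k}p_j^2\lesssim N_0+N_k.$$

For small $\delta_0$, this implies $N_k\gtrsim\zeta\delta^2$. Since $D\gtrsim\varepsilon N$, (15) yields $\varepsilon(t-s)\lesssim1/\zeta$.

Next, (10) implies $\Delta y\le-a_0r+C(\varepsilon+D)$. Summing gives, for any $j<t$,

$$\sum_{k=j}^{t-1}r_k\lesssim\delta+\varepsilon(t-j).\tag{16}$$

Using $p^2\le r^2+\bar r^2$ in (15), we conclude that

$$\delta^2\lesssim\Big(\max_{s\le k<t}r_k+\varepsilon\Big)\big(\delta+\varepsilon(t-s)\big).\tag{17}$$

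The second factor is $O(1/\zeta)$, so $\max r_k\gtrsim\zeta\delta^2$. By Assumption 1 and Lemma A.1,

$$L+\varepsilon^2\asymp r+|w|^2+\varepsilon^2.$$

The loss therefore reaches a level $c_*\asymp\zeta\delta^2$, which depends on neither $\delta_0$ nor $\varepsilon$.

The first factor in (17) is $O(\delta^2)$ by (8). Since $\delta$ is small, this forces $\varepsilon(t-s)\gtrsim1$. Equations (15) and (16) then bound the sum of the losses at the first $t$ even steps by $C\varepsilon t$. A single step increases $L+\varepsilon^2$ by at most a bounded factor, so the same bound holds for the odd steps. Take $T=2t$. ∎

## Appendix B. Quadratic Models and Proof of Theorem 3.1

### B.1 Setup and the Value of the Coefficient

Put $\rho_t=\eta(f(\theta_t)-Y)$. GD multiplies the component of $\theta_t$ in the $\sigma$-eigenspace of $A$ by $1-\varepsilon-\sigma\rho_t$. Each component therefore stays on a fixed line. We may assume that $A$ is diagonal with distinct eigenvalues, with coordinates $\theta_\sigma$. Null sets, sets of positive measure and open sets of component norms pull back to sets of the same kind.

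Let $\mathcal P$ be the coordinate plane of $\sigma_-$ and $\sigma_+$. It contains four points with $f=Y$ and $\|A\theta\|^2=2/\eta$. They differ by signs, and both of their coordinates are nonzero. Call them the *edge points*, and let $\theta^*$ be one of them.

Assumption 1 holds because $A\theta^*\ne0$. On $M$, the Hessian is $(A\theta)(A\theta)^\top$, so $S=\|A\theta\|^2$ and $u=A\theta/\sqrt S$. With $m_j=u^\top A^ju$, differentiation at $\theta^*$ gives $\nabla S=\sqrt S(2Au+m_1u)$. Hence

$$\langle\nabla S,H^+\nabla S\rangle=9m_1^2,\qquad\nabla^4L(u,u,u,u)=3m_1^2,\qquad\eta\beta=8(m_2-m_1^2)>0.$$

This verifies Assumption 2. For $\mu=1/(2\Pi)$, we have on $M$

$$\tfrac12\|\theta\|^2+\mu S=\frac{\theta^\top(A-\sigma_-I)(A-\sigma_+I)\theta}{2\Pi}+\text{constant}.$$

This quadratic form vanishes on $\mathcal P=\operatorname{span}(u,\nu)$. It is positive definite on $\mathcal P^\perp$, because no eigenvalue lies between $\sigma_-$ and $\sigma_+$. So Assumption 3 holds with $Q(\nu,\nu)=0$, and (2) becomes

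$$\kappa=4(2m_1^2-m_2)/\Pi.$$

On $\mathcal P$ we have $A^2=\Sigma A-\Pi I$. This gives $m_1=\Sigma-\Pi\eta Y$ and $m_2=\Sigma m_1-\Pi$, which proves (1). Completing the square,

$$2\Pi\kappa=(4\Pi\eta Y-3\Sigma)^2-(\Sigma^2-8\Pi).$$

The inequality $\Sigma^2>8\Pi$ is equivalent to $\sigma_+/\sigma_->3+2\sqrt2$. When it holds, the vertex $\eta Y=3\Sigma/(4\Pi)$ lies in $(1/\sigma_+,1/\sigma_-)$. At the endpoints of that interval, $\kappa$ equals $4\sigma_+/\sigma_-$ and $4\sigma_-/\sigma_+$. Both are positive, so the whole window lies inside the interval.

### B.2 Runs with Small Loss Are Confined to the Edge

**Lemma B.1.** *Fix balls around the four edge points. There are $h,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, almost every run with $\limsup_t|\rho_t|<h$ eventually stays in one of these balls.*

*Proof.* Discard the null set of runs in which some coordinate vanishes at some time. Restart time so that $|\rho_t|<h$ always, and take $\varepsilon\ll h\ll1$. All the factors $1-\varepsilon-\sigma\rho_t$ are then positive, so the signs of the coordinates are fixed. In this proof, $\Delta$ denotes one step.

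For nonzero eigenvalues $\sigma<\sigma'$, put

$$I_{\sigma\sigma'}=\frac{\log|\theta_{\sigma'}|}{\sigma'}-\frac{\log|\theta_\sigma|}{\sigma}.$$

Write $\log(1-\varepsilon-\sigma\rho)=\log(1-\varepsilon)+\log(1-\sigma\rho/(1-\varepsilon))$ and expand. This gives

$$\Delta I_{\sigma\sigma'}=(\sigma'-\sigma)\Big[\frac{\varepsilon}{\sigma\sigma'}\big(1+O(h)\big)-\frac{\rho^2}2\big(1+O(h)\big)\Big].\tag{18}$$

**Step 1: only adjacent positive modes coexist.** A coordinate with eigenvalue zero tends to zero. If $\sigma<0<\sigma'$, then (18) gives

$$|\theta_{\sigma'}|^{1/\sigma'}|\theta_\sigma|^{1/|\sigma|}\to0.$$

Since $f\ge Y/2$, at each time some coordinate with a positive eigenvalue is bounded away from zero. So all coordinates with negative eigenvalues tend to zero. The run eventually lies in a compact set independent of $h$ and $\varepsilon$.

We cannot have $\rho_t\to0$, since then $\Delta f\to((1-\varepsilon)^2-1)Y\neq0$. Thus $\sum_t\rho_t^2=\infty$.

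Take positive eigenvalues $\sigma<\sigma'<\sigma''$, and write $\sigma'=\ell\sigma+(1-\ell)\sigma''$. Concavity of the logarithm gives

$$\Delta\big(\ell\log|\theta_\sigma|+(1-\ell)\log|\theta_{\sigma''}|-\log|\theta_{\sigma'}|\big)\le-c\rho^2.$$

Since $\theta_{\sigma'}$ is bounded, $\min(|\theta_\sigma|,|\theta_{\sigma''}|)\to0$. Every limit point of the run is therefore supported on at most two consecutive positive eigenvalues.

Put $s=\eta\|A\theta\|^2$, and fix a small $\zeta$ with

$$[2-3\zeta,2+3\zeta]\subset(2\eta Y\sigma_-,2\eta Y\sigma_+).$$

We choose $h$ small in terms of $\zeta$. At a limit point, $s/(2\eta f)$ is a weighted mean of the supporting eigenvalues. So at late times with $|s-2|\le3\zeta$, the iterate is within $O(h)$ of $M\cap\mathcal P$, away from the axes. On that curve, $I_{\sigma_-\sigma_+}=\Psi(s)$ for a smooth function with $\Psi'>0$. Along the run, at these times,

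$$I_{\sigma_-\sigma_+}=\Psi(s)+O(h).\tag{19}$$

**Step 2: away from the edge, the sharpness cannot fall far.** The residual obeys

$$\rho'=(1-s+O(h))\rho+O(\varepsilon),$$

and $s$ is bounded away from zero. Consider a late interval of $T$ steps on which either $s\le2-\zeta$ throughout or $s\ge2+\zeta$ throughout. The recursion is then uniformly contracting or uniformly expanding. Squaring and summing gives, in either case,

$$\sum\rho_t^2\le C_\zeta(h^2+\varepsilon^2T).$$

By (18), each $I_{\sigma\sigma'}$ with $0<\sigma<\sigma'$ changes over the interval by at least

$$c\varepsilon T-C_\zeta h^2.\tag{20}$$

One step changes $s$ by $O(h)$. By (19) and (20), at late times $s$ cannot cross either $[2-2\zeta,2-\zeta]$ or $[2+\zeta,2+2\zeta]$ downward. So one of the following holds for all large $t$:

$$s_t\le2-\zeta,\qquad s_t\ge2+\zeta,\qquad|s_t-2|\le2\zeta.$$

**Step 3: only the last case has positive measure.** Let $\bar\sigma$ be the largest eigenvalue. In the first two cases, (20) gives $I_{\sigma\bar\sigma}\to\infty$ for every other positive $\sigma$. So every coordinate except $\theta_{\bar\sigma}$ tends to zero. Then $s=2\eta Y\bar\sigma+O(h)>2$ eventually, which rules out the first case.

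In the second case, $\varphi=\bar\sigma\theta_{\bar\sigma}^2/2$ satisfies

$$\varphi'=\varphi\big(1-\varepsilon-\eta\bar\sigma(\varphi-Y)\big)^2+o(1)\qquad(t\to\infty).$$

On $|\varphi-Y|\le2h/\eta$, this scalar map has derivative $1-2\eta Y\bar\sigma+O(h)<-1-c$. Since $\varepsilon\ll h$, it has a fixed point $\bar\varphi$ there. Thus

$$|\varphi'-\bar\varphi|\ge(1+c)|\varphi-\bar\varphi|-o(1).$$

Boundedness forces $\varphi\to\bar\varphi$. The run then converges to one of two fixed points of GD with an expanding multiplier. By Lemma A.3, such runs form a null set.

In the third case, the run eventually stays within $O(\zeta+h)$ of the edge point with its signs. Choosing $\zeta$ and then $h$ small completes the proof. ∎

### B.3 Proof of Theorem 3.1

Section B.1 verifies Assumptions 1–3, formula (1) and the description of the window. Theorem 4.1 gives the claim for $\gamma=0$.

Choose balls around the edge points as in Theorem 4.1. Take $h$ from Lemma B.1, and set $c_*=h^2/(2\eta^2)$. This constant is independent of $\gamma$. Almost every run with $\limsup_tL(\theta_t)<c_*$ eventually stays in one of the balls. By Part 1 of Theorem 4.1, it converges to the corresponding two-cycle.

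If $\kappa>0$, these runs have positive measure, by Part 2 of Theorem 4.1. If $\kappa<0$, each of the four cycles has an expanding multiplier. Lemma A.3, applied on the whole parameter space, then shows that these runs form a null set. ∎
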